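# A computational limit to improving on thresholding in correlated noise, under a lattice assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n$-vector with at most $k$ non-zero entries is observed in Gaussian noise with known covariance matrix $V$ and variances at most one. Soft thresholding ignores the correlations and has risk at most $2k\log(n/k)+2k$. We show that, if the learning with errors problem is hard, the correlations may allow almost exact recovery and yet be nearly useless to every polynomial-time estimator. Let $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and fix $\varepsilon,D>0$. We construct random matrices $V$ for which, with probability tending to one, the condition number is polynomial in $n$ and the minimax risk is below $n^{-D}$. Under the hardness assumption, any estimator computed from $V$ and the data in polynomial time has, with probability tending to one, maximum risk at least $(1-\varepsilon)2k\log(n/k)$. For $\alpha$ small enough in terms of $\varepsilon$, the same conclusions hold for an orthogonally invariant family of covariances. They then also hold for stationary autoregressive noise, when the signal has $k$ non-zero Haar coefficients outside the finest levels. The argument further gives a conditional gap between statistical and polynomial-time recovery in sparse regression with independent Gaussian covariates.

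*Key Words and Phrases:* Computational lower bound, Learning with errors, Level-dependent thresholding, Minimax risk, Prewhitening, Sparse regression, Stationary noise.

## 1 Introduction

Consider the recovery of a signal $f$ from the observations

$$Y_t=f_t+e_t,\qquad t=0,\dots,n-1,\tag{1}$$

where the noise is Gaussian with known covariance and $f$ has at most $k$ non-zero wavelet coefficients. Johnstone and Silverman (1994) proposed thresholding each empirical coefficient at a multiple of its own standard deviation. For moderate correlations, they proved that no estimator improves by more than a constant factor on the resulting oracle inequality. They left open the comparison with methods, such as prewhitening, that make use of the correlations.

Strong correlation can help a great deal, as Kotekal and Gao (2023) showed for equicorrelated noise. One would therefore like a practical method that accepts any covariance matrix and realises at least part of whatever gain is available. We prove that, under a standard assumption from lattice cryptography, there is no such method. For every $k=\lfloor n^\alpha\rfloor$, $0<\alpha<1$, we give random covariances whose minimax risk is smaller than any prescribed power of $n^{-1}$, but for which polynomial-time estimators cannot reduce the white noise risk $2k\log(n/k)$ by more than a prescribed fraction $\varepsilon$. The estimators receive the covariance as part of their input, and their form is otherwise unrestricted.

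The paper is arranged as follows. Section 2 recalls the properties of thresholding. Section 3 introduces the covariances and the computational assumption. Section 4 shows, unconditionally, that exhaustive search recovers the signal almost exactly.

The lower bound is proved in Section 5. We construct a second family of covariances that cannot be told from the first in polynomial time. For this family, the correlations convey no more than a short message about the signal. A Bayesian calculation shows that a short message cannot appreciably lower the white noise risk.

Section 6 returns to (1). We construct stationary autoregressions for which level-dependent thresholding is nearly optimal in polynomial time, constant included, although the minimax risk is negligible. Here $k$ is at most a small power of $n$, and the finest Haar levels carry no signal. We also treat regression with $m$ observations, $n$ independent Gaussian covariates, $k$ coefficients equal to one and polynomially small noise. For $k=\lfloor n^\alpha\rfloor$, the assumption implies that polynomial-time recovery needs $m\ge\{2-o(1)\}k\log(n/k)/\log k$. Exhaustive search succeeds with any fixed multiple of $k$ observations, provided the noise level is a small enough power of $n^{-1}$.

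Computational lower bounds by reduction entered minimax theory with Berthet and Rigollet (2013). The closest results to ours concern sparse regression. Zhang, Wainwright and Jordan (2014) obtained a gap in prediction error, for a worst-case design and estimators required to be sparse. Gupte, Vafa and Vaikuntanathan (2024) derived hardness from lattice problems, both for ill-conditioned designs and for nearly isotropic Gaussian designs in a regime where the signal is not identifiable. For identifiable signals and independent Gaussian covariates, a gap is widely conjectured. The evidence known to us concerns restricted classes of algorithms (Gamarnik and Zadik, 2022; Bandeira *et al.*, 2022).

The device of replacing an injective map by an indistinguishable one that loses information is due to Peikert and Waters (2008). We use it in the form developed by Goldwasser *et al.* (2010), Alwen *et al.* (2013) and Micciancio and Peikert (2013). The lifting of uniform residues to Gaussian variables is also borrowed; see Gupte, Vafa and Vaikuntanathan (2022).

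## 2 Threshold estimators

### 2.1 Definitions and notation

In the wavelet domain the data form a vector $X\sim N(\theta,V)$. Let $\Theta_k$ be the set of vectors with at most $k$ non-zero entries. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The maximum risk of an estimator and the minimax risk are

$$R(\hat\theta;k,V)=\sup_{\theta\in\Theta_k}E\|\hat\theta-\theta\|^2,\qquad R^*(k,V)=\inf_{\hat\theta}R(\hat\theta;k,V).$$

When $V$ is random, these are calculated with $V$ held fixed. The phrase *with high probability* means with probability tending to one as $n\to\infty$.

### 2.2 Known minimax properties

Put $\sigma_i^2=V_{ii}$. The soft threshold estimator is $\hat\theta_i=\operatorname{sgn}(X_i)(|X_i|-t\sigma_i)_+$. Its mean square error is at most $\sigma_i^2(1+t^2)$, and at most $\sigma_i^2e^{-t^2/2}$ if $\theta_i=0$ (see Donoho and Johnstone, 1994). Hence, whatever the correlations,

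$$E\|\hat\theta-\theta\|^2\le(1+t^2)\sum_{\theta_i\ne0}\sigma_i^2+e^{-t^2/2}\sum_i\sigma_i^2.\tag{2}$$

If all $\sigma_i\le1$, the choice $t^2=2\log(n/k)$ gives

$$R(\hat\theta;k,V)\le2k\log(n/k)+2k.\tag{3}$$

For $V=I$ and $k=o(n)$, this is asymptotically the minimax risk (Donoho *et al.*, 1992). The same constant governs regression with independent Gaussian covariates and many more than $k\log(n/k)$ observations (Su and Candès, 2016; Guo *et al.*, 2024).

The lower bound of Johnstone and Silverman requires the conditional variances $1/(V^{-1})_{ii}$ to be comparable on average with the $\sigma_i^2$. Our examples lie outside that condition.

## 3 Polynomial-time estimators for coloured noise

### 3.1 Noise with a few quiet directions

Let $G$ be an $m\times n$ matrix of independent $N(0,1)$ variables, with $m\le n$. Let $M$ be an independent matrix of zeros and ones, and let $A=M\circ G$ be the entrywise product. For $0<\eta\le1$, define

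$$V=(I+\eta^{-2}A^TA)^{-1}.\tag{4}$$

This noise is white on the kernel of $A$ and is damped in the remaining directions. All its variances are at most one, so (3) applies.

Data with covariance (4) can be generated from independent standard normal vectors $z,z'$ by setting

$$X^0=\theta+z,\qquad W=A\theta+\eta z',\qquad X=V(X^0+\eta^{-2}A^TW).\tag{5}$$

We use two choices of $M$.

*The dense model.* All entries of $M$ are one, so the law of $V$ is orthogonally invariant. We suppose that $k\le n^{1-c}$ and $m\ge(2+c)k$ for some fixed $c>0$.

*The block model.* Fix $0<\alpha<1$ and $0<a<\alpha/2$, and put

$$k=\lfloor n^\alpha\rfloor,\qquad w=\lceil n^a\rceil,\qquad B=\lceil12k/w\rceil,\qquad m=Bw.$$

Draw a $B\times n$ matrix of independent Bernoulli$(w/B)$ variables, and form $M$ by repeating each row $w$ times.

### 3.2 Conditions for the lower bounds

A *polynomial-time estimator* is a sequence of randomised Boolean circuits of size $n^{O(1)}$, whose inputs are the covariance matrix and the data. This includes every randomised polynomial-time algorithm.

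Real inputs are supplied to polynomially many binary places, with unbiased random rounding. The law of a rounded input is then continuous in total variation. All simulations below can be carried out to exponentially small error in polynomial time, so we describe them in exact arithmetic.

Let $\ell=\ell_n\le n$ be a positive integer and $q=q_n$ a prime, and put $\beta=\sqrt\ell/q$. Take $b,c_1,\dots,c_n$ uniform on $\mathbb Z_q^\ell$ and $g_1,\dots,g_n$ standard normal, all independent. The *learning with errors* problem is to distinguish the pairs $(c_j,U_j)$, where

$$U_j=q^{-1}\langle b,c_j\rangle+\beta g_j\pmod1,$$

from pairs in which the $U_j$ are independent and uniform on $\mathbb R/\mathbb Z$.

**Condition L($\ell$).** For every sequence of primes $q\le n^{O(1)}$ and every sequence of circuits of size $n^{O(1)}$, the acceptance probabilities in these two cases differ by $O(n^{-C})$ for every $C$.

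The *standard assumption* is that L($\lceil n^c\rceil$) holds for every $0<c<1$. It follows from the worst-case hardness, for polynomial-size quantum circuits, of approximating the length of a shortest lattice vector within polynomial factors (Regev, 2009; Peikert, Regev and Stephens-Davidowitz, 2017).

The *subexponential assumption* is that L($\ell$) holds for some $\ell$ bounded by a power of $\log n$. We invoke it only when $k=n^{o(1)}$.

## 4 Improving on thresholding by exhaustive search

### 4.1 Sparse vectors are not annihilated

Say that a set of columns *meets* a row if $M$ has a one in that row in at least one of those columns.

**Lemma 1** *Fix $\lambda>1$ and $a>0$. Let $M$ be a deterministic matrix with at most $n$ rows and columns, in which any $j\ge1$ columns meet at least $\lambda\min(2k,jn^a)$ rows. There is a constant $C_1=C_1(\lambda,a)$ such that, with high probability uniformly in $M$,*

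$$\|Ah\|\ge n^{-C_1}\|h\|\qquad\text{for all }h\in\Theta_{2k}.\tag{6}$$

**Proof.** Choose an integer $\nu$ with $(\nu-2)\lambda\ge\nu+2$. Put $t_0=n^{-2}$, $t_{i+1}=t_i^\nu$ and $J=\lceil1/a\rceil$.

For a unit vector $h\in\Theta_{2k}$, let $j_i$ count the entries of modulus at least $t_i$. Since $j_0\ge1$ and $j_J\le n$, some $i<J$ has $j_{i+1}\le n^aj_i$. Round the entries of $h$ towards zero to multiples of $t_{i+1}$, and call the result $h'$. Since $t_i$ is a multiple of $t_{i+1}$, the vector $h'$ has $j=j_{i+1}\le2k$ non-zero entries, of which at least $jn^{-a}$ have modulus at least $t_i$.

For given $i$ and $j$, there are at most $(2n/t_{i+1})^j\le t_i^{-(\nu+1)j}$ such vectors $h'$. For each of them, at least $\lambda j$ coordinates of $Ah'$ are independent normal variables with standard deviation at least $t_i$. Therefore

$$P(\|Ah'\|\le t_i^{\nu-1})\le t_i^{(\nu-2)\lambda j}\le t_i^{(\nu+2)j}.$$

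The probability that this occurs for any $i$, $j$ and $h'$ is at most $J\sum_{j\ge1}n^{-2j}\to0$.

By Markov's inequality, $\|A\|\le n^{5/4}$ with high probability. In that case

$$\|A(h-h')\|\le n^{7/4}t_i^\nu\le n^{-1/4}t_i^{\nu-1}.$$

Thus $\|Ah\|\ge\frac12t_i^{\nu-1}\ge t_J$ for large $n$. ∎

**Lemma 2** *In the block model, $M$ satisfies the hypothesis of Lemma 1, with $\lambda=3/2$, with high probability.*

**Proof.** The number of blocks met by $j$ given columns is binomial, with mean

$$B\{1-(1-w/B)^j\}\ge\tfrac12\min(B,jw).$$

For $j\le\lceil B/w\rceil$ and large $n$, we have $jw\le2B$. Chernoff's bound shows that fewer than $\frac14\min(B,jw)$ blocks are met with probability at most $e^{-jw/32}$. Since $\sum_jn^je^{-jw/32}\to0$, with high probability this happens for no such set of columns.

Any larger set contains one of size $\lceil B/w\rceil$, and so meets at least $B/4$ blocks. Every set of $j$ columns therefore meets at least $\frac14\min(m,jw^2)\ge\frac32\min(2k,jn^a)$ rows. ∎

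### 4.2 The minimax risk

**Theorem 1** *In either model, for each $D>0$ there is a constant $C$ such that, if $\eta=n^{-C}$, then with high probability $R^*(k,V)\le n^{-D}$ and the eigenvalues of $V$ lie in $[n^{-2C-3},1]$.*

**Proof.** Lemma 1 applies to the block model by Lemma 2, and to the dense model with $\lambda=1+c/2$ and $a=1$.

Let $\hat\theta$ minimise $\|A(X-\hat\theta)\|$ over $\Theta_k$. Then $\|A(\hat\theta-\theta)\|\le2\|A(X-\theta)\|$, so by (6),

$$E\|\hat\theta-\theta\|^2\le4n^{2C_1}\operatorname{tr}(AVA^T)\le4n^{2C_1}m\eta^2.\tag{7}$$

This is at most $n^{-D}$ for large $C$. The eigenvalue bounds follow from $\|A\|\le n^{5/4}$. ∎

## 5 A lower bound for polynomial-time estimators

### 5.1 The main theorem

In the block model, put $\delta=12a/(1-\alpha)$. In the dense model, put

$$\delta=\limsup_{n\to\infty}\frac{m\log(k\log^3n)}{2k\log(n/k)}.\tag{8}$$

**Theorem 2** *Let $\eta=n^{-C}$ for any fixed $C\ge0$, and suppose that $\delta<1$. In the block model, make the standard assumption. In the dense model, assume L($\ell$) for some $\ell=o(k)$. Then, for every polynomial-time estimator $\hat\theta$ and every $\varepsilon>0$, with high probability*

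$$R(\hat\theta;k,V)\ge\{(1-\sqrt\delta)^2-\varepsilon\}\,2k\log(n/k).\tag{9}$$

The bound does not involve $\eta$. Reducing the noise in the quiet directions drives the minimax risk to zero and leaves (9) unchanged. Since $a$ may be as small as we please, Theorems 1 and 2 and inequality (3) give our main conclusion.

**Corollary 1** *Make the standard assumption. Fix $0<\alpha<1$ and $\varepsilon,D>0$, and let $k=\lfloor n^\alpha\rfloor$. There are random covariance matrices $V$, which can be generated in polynomial time, with the following properties.*

*(a) With high probability, $V$ has condition number $n^{O(1)}$ and $R^*(k,V)\le n^{-D}$.*

*(b) Soft thresholding has maximum risk at most $2k\log(n/k)+2k$.*

*(c) Every polynomial-time estimator has, with high probability, maximum risk at least $(1-\varepsilon)2k\log(n/k)$.*

In the dense model with $k=\lfloor n^\alpha\rfloor$ and $m=3k$, we have $\delta=3\alpha/(2-2\alpha)$. That model therefore also serves when $\alpha$ is small enough in terms of $\varepsilon$.

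Under the subexponential assumption, we may take $m=3k$ and any $k=n^{o(1)}$ exceeding a suitable power of $\log n$. Then $\delta=0$, and the best risk attainable in polynomial time is asymptotic to $2k\log n$.

### 5.2 Priors for the signal and the covariance

Let $N=\lfloor n/k\rfloor$, and choose $k$ disjoint groups of $N$ coordinates. Let $s$ have a single one, called a *spike*, in each group, and zeros elsewhere. The positions of the spikes are independent and uniform. For a fixed $0<\gamma<1$, set

$$\theta=\mu s,\qquad\mu^2=2\gamma\log N.\tag{10}$$

We next construct a substitute for $G$. Let $r=\sqrt{\log n}$, and let $\varphi_r$ be the $N(0,r^2)$ density. For $u\in\mathbb R/\mathbb Z$, let $\mathcal D_u$ be the distribution on $u+\mathbb Z$ with masses proportional to $\varphi_r$.

Choose a prime $q$ with $n^3\le q\le n^{O(1)}$. Take independent uniform vectors $b_i,c_j\in\mathbb Z_q^\ell$ and independent standard normal variables $g_{ij}$, and put

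$$U_{ij}=q^{-1}\langle b_i,c_j\rangle+\beta g_{ij}\pmod1.$$

Given these variables, draw the $rG_{ij}$ independently from the distributions $\mathcal D_{U_{ij}}$. We call the resulting matrix $G$ *planted*. Its entries have the form

$$rG_{ij}=L_{ij}+\beta g_{ij},\qquad L_{ij}\equiv q^{-1}\langle b_i,c_j\rangle\pmod1.\tag{11}$$

This construction and the next two lemmas apply to matrices with any numbers of rows and columns up to $n$.

### 5.3 Three lemmas

The first lemma is the only place where the computational assumption enters.

**Lemma 3** *Under L($\ell$), the acceptance probability of a polynomial-size circuit changes by $o(1)$ when a standard Gaussian matrix is replaced by a planted one. For large $n$, the entries in each row of a planted matrix are uncorrelated, with mean zero and variance at most 6.*

**Proof.** Poisson summation gives, uniformly in $u$,

$$\sum_{x\in u+\mathbb Z}\varphi_r(x)=\sum_{j\in\mathbb Z}e^{-2\pi^2r^2j^2}\cos(2\pi ju)=1+O(n^{-19}).\tag{12}$$

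If the $U_{ij}$ were independent and uniform, the construction would therefore produce a matrix within $O(n^{-17})$ of a standard Gaussian matrix in total variation.

Replace the rows of $U$ by uniform rows, one at a time. A circuit that distinguishes two successive stages solves the learning with errors problem, since all the other rows can be simulated from the $c_j$. There are at most $n$ stages, so the total change in acceptance probability is $o(1)$.

Given $b_i$, the entries in row $i$ are independent. They are also symmetric, as is seen by changing the signs of $c_j$ and $g_{ij}$. Finally, $x^2\varphi_r(x)\le4\sqrt2\,r^2\varphi_{\sqrt2r}(x)$. By (12), and its analogue for $\sqrt2r$, every $\mathcal D_u$ has second moment at most $6r^2$. ∎

The next lemma shows that a planted matrix sends most sparse sign vectors very close to a small set.

**Lemma 4** *Let $G$ be planted, with $m$ rows. Let $(M,s)$ be independent of its construction, where $M$ has at most $B$ distinct rows and $s$ has entries in $\{0,\pm1\}$. Suppose that $E\sum_jM_{ij}s_j^2\le v$ for every $i$, where $v\ge1$. Put $\tilde A=r^{-1}M\circ L$. Then, with high probability,*

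$$\|(A-\tilde A)s\|\le n^2/q,$$

*and $\tilde As$ belongs to a set $\mathcal T$, depending only on $M$ and the $b_i$, with*

$$\log|\mathcal T|\le B\ell\log q+\tfrac12m\log(v\log^3n).\tag{13}$$

**Proof.** By (11), $E\|(A-\tilde A)s\|^2\le mn\beta^2\le n^3/q^2$. The first assertion follows from Markov's inequality.

Let $y=r\tilde As$. Then

$$y_i\equiv q^{-1}\Big\langle b_i,\sum_jM_{ij}s_jc_j\Big\rangle\pmod1.$$

Equal rows of $M$ give the same sum in $\mathbb Z_q^\ell$. Thus $y$ lies in one of at most $q^{B\ell}$ translates of $\mathbb Z^m$, and these are determined by $M$ and the $b_i$.

Lemma 3 gives $E\|As\|^2\le6mv$, so $E\|y\|^2\le13mv\log n$ for large $n$. With high probability, therefore, $\|y\|\le\varrho\sqrt m$, where $\varrho^2=v\log^2n$.

Consider the points of one translate that satisfy this inequality. The unit cubes centred at them lie in the ball of radius $(\varrho+\frac12)\sqrt m$. The volume of that ball is at most

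$$(2\pi e)^{m/2}(\varrho+\tfrac12)^m\le(v\log^3n)^{m/2}$$

for large $n$. This proves (13). ∎

The last lemma bounds the value of an arbitrary message in the white noise problem. The message may depend on both the signal and the noise.

**Lemma 5** *Let $\theta$ have the prior (10), with $N\to\infty$, and let $X^0=\theta+z$. Let $K$ be independent of $(s,z)$. Let $T$ be any random variable that lies with high probability in a set $\mathcal T(K)$ satisfying*

$$\log|\mathcal T(K)|\le\{\delta+o(1)\}k\log N.$$

*Then, for any estimator $\hat\theta(X^0,K,T)$ and any $\varepsilon>0$, with high probability*

$$\|\hat\theta-\theta\|^2\ge\Big(1-\frac{\delta}{1-\gamma}-\varepsilon\Big)k\mu^2.$$

**Proof.** Fix $0<\kappa<1-\gamma$, and put

$$p=N^{-(1-\gamma-\kappa)},\qquad x=\frac{\delta+\kappa}{1-\gamma-\kappa}.$$

Let $\pi_j=P(s_j=1\mid X^0)$. Within each group, $\pi_j$ is proportional to $\exp(\mu X_j^0)$.

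Suppose that $j$ is the spike in its group. Let $Z$ count the other members $i$ of the group with $z_i\ge\mu$. Then $\pi_j\le e^{\mu z_j}/Z$. The variable $Z$ is binomial with mean $N^{1-\gamma-o(1)}$, and $\mu z_j/\log N\to0$ in probability. Hence $P(\pi_j>p)\to0$. By Markov's inequality, with high probability at most $\kappa k$ spikes have $\pi_j>p$.

For each possible message $t\in\mathcal T(K)$, define

$$S_t=\{j:|\hat\theta_j(X^0,K,t)|\ge\kappa\mu,\ \pi_j\le p\}.$$

Call $S_t$ *small* if it has at most $k(1+\kappa^{-2})$ members. Given $(X^0,K)$, this set is fixed and the spikes in different groups are independent. With $h=\lceil xk\rceil$, the conditional probability that a small $S_t$ contains at least $h$ spikes is at most

$$\frac{(p|S_t|)^h}{h!}\le\Big\{\frac{ep(1+\kappa^{-2})}{x}\Big\}^h\le\exp[-\{\delta+\kappa-o(1)\}k\log N].$$

Sum over $t$. With high probability, every small $S_t$ contains fewer than $xk$ spikes.

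If the loss exceeds $k\mu^2$, there is nothing to prove. Otherwise, at most $k\kappa^{-2}$ zero coordinates have estimates of modulus $\kappa\mu$ or more, so $S_T$ is small. On the events just described, at least $(1-x-\kappa)k$ spikes then have estimates of modulus below $\kappa\mu$. The loss is at least $(1-x-\kappa)(1-\kappa)^2k\mu^2$. Taking $\kappa$ small completes the proof. ∎

### 5.4 Completing the proof

In the dense model, take $B=1$ and $v=k$. In the block model, take $\ell=\lceil n^{a/2}\rceil$ and $v=w^2$, which is permitted because $kw/B\le w^2$. In both cases $B\ell=o(k)$.

Choose a prime $q$ between $n^4/\eta$ and $4n^4/\eta$. Then $\log q=O(\log N)$, and the right side of (13) is at most $\{\delta+o(1)\}k\log N$.

We have

$$\sup_{0<\gamma<1}\gamma\Big(1-\frac{\delta}{1-\gamma}\Big)=(1-\sqrt\delta)^2.$$

Choose $\gamma$ to come within $\varepsilon/4$ of this supremum. Consider the following test, whose input is a matrix $G$.

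1. Draw $M$, and draw $\theta$ from (10).
2. Form $V$ and $X$ by (4) and (5), and calculate $\hat\theta$.
3. Accept if $\|\hat\theta-\theta\|^2\le\{(1-\sqrt\delta)^2-\frac12\varepsilon\}2k\log N$.

The test can be implemented by a circuit of polynomial size.

Suppose that $G$ is planted. In (5), replace $W$ by $\mu\tilde As+\eta z'$. Given all the variables other than $z'$, this changes the law of $W$ by at most $\mu\|(A-\tilde A)s\|/\eta$ in total variation. By Lemma 4, the acceptance probability changes by $o(1)$.

After the replacement, $\hat\theta$ is a function of $X^0$, the message $T=\tilde As$, and a variable $K$ independent of $(s,z)$. Here $K$ consists of $M$, $z'$, the variables used to construct $G$, and the randomisation in the estimator. Lemmas 4 and 5 show that the acceptance probability tends to zero.

By Lemma 3, it also tends to zero when $G$ is Gaussian. By Markov's inequality, the conditional acceptance probability given $V$ then tends to zero in probability. Hence, with high probability, the Bayes risk of $\hat\theta$ given $V$ is at least the right side of (9). The prior is independent of $V$ and is supported on $\Theta_k$, so the same bound holds for the maximum risk. ∎

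## 6 Results for wavelet estimation and regression

### 6.1 Stationary noise

We return to (1), with $n$ a power of two and with $\log k/\log n\to\alpha\in[0,1/6)$. Let $w$ now be the power of two in $(8k,16k]$, and put

$$m=4k,\qquad d=n/w-1,\qquad P=n-2m.$$

There are $d$ Haar wavelets, excluding the constant vector, that are constant on successive blocks of length $w$. Let them form the orthonormal columns of a matrix $H$. Our signal class is

$$\mathcal F_k=\{H\theta:\theta\in\mathbb R^d\text{ has at most }k\text{ non-zero entries}\}.$$

Thus the finest $\log_2w$ levels carry no signal.

**Theorem 3** *Assume L($\ell$) for some $\ell=o(k)$, and fix $D>0$. For each large $n$, there is a stationary Gaussian autoregression of order $P$, with randomly chosen coefficients, whose $n\times n$ covariance matrix $\Gamma$ has condition number $n^{O(1)}$. For this noise the following statements hold.*

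*(a) With high probability, the minimax risk over $\mathcal F_k$ is at most $n^{-D}$.*

*(b) Level-dependent soft thresholding at $\sqrt{2\log n}$ standard deviations has maximum risk at most $\{1+o(1)\}2k\log n$.*

*(c) For every $\varepsilon>0$, each polynomial-time estimator based on $(\Gamma,Y)$ has, with high probability, maximum risk over $\mathcal F_k$ at least*

$$\{(\sqrt{1-2\alpha}-2\sqrt\alpha)^2-\varepsilon\}\,2k\log n.$$

The standard assumption suffices when $\alpha>0$, and the constants in (b) and (c) approach each other as $\alpha\to0$. They coincide at $\alpha=0$. That case is covered by the subexponential assumption when $k$ exceeds a suitable power of $\log n$.

The proof depends on building a prescribed matrix into the coefficients of an autoregression. For $f=H\theta$, write the reversed signal $f_t^*=f_{n-1-t}$ as $H\theta^*$. The vector $\theta^*$ is a signed permutation of $\theta$.

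**Lemma 6** *Let $G$ be an $m\times d$ matrix with entries bounded by $n$ and rows indexed from zero. Let $0<\eta\le1/2$ and $\rho=\sqrt{1-\eta^2}$. For large $n$, there is a causal stationary process*

$$\sum_{j=0}^P\chi_je_{t-j}=\eta z_t',\qquad\chi_0=1,$$

*with independent standard normal $z'_t$, having these properties.*

*(i) Any $P$ consecutive values have covariance $I+O(n^{-2})$ in operator norm. The eigenvalues of $\Gamma$ lie in $[\eta^2/5,\,5/\eta^2]$.*

*(ii) If $f=H\theta$, the filtered data $W_t=\sum_j\chi_jY_{t-j}$ satisfy, for $0\le i<m$,*

$$\begin{aligned}W_{P+i}&=\rho f_0+f_{n-1}+\rho n^{-6}(G\theta)_i+\eta z'_{P+i},\\ W_{n-1-i}&=\rho f_0+f_{n-1}+n^{-6}(G\theta^*)_i+\eta z'_{n-1-i}.\end{aligned}\tag{14}$$

**Proof.** Let $\Delta_u=f_{uw-1}-f_{uw}$ for $1\le u\le d$. Then $f_t=f_{n-1}+\sum_u\Delta_uI[t<uw]$. Hence $\theta=Q\Delta$, where $Q_{ju}=\sum_{t<uw}H_{tj}$ has modulus at most $\sqrt n$.

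Define

$$\Psi_{uw-i}=n^{-6}(GQ)_{iu}\qquad(0\le i<m,\ 1\le u\le d),$$

and let all other $\Psi_j$ be zero. Put

$$\phi(\zeta)=1+\sum_j(\Psi_{j+1}-\Psi_j)\zeta^j,\qquad\chi(\zeta)=\phi(\zeta)+\rho\zeta^P\phi(1/\zeta).$$

The second formula is a step of the Levinson–Szegő recursion. Since $w>2m$, the polynomial $\phi-1$ involves only the powers $1,\dots,P-1$. Since $md\le n$, the sum of the moduli of its coefficients is at most $2n^{-6}n^{7/2}\le n^{-2}$.

The function $F(\zeta)=\zeta^P\phi(1/\zeta)/\phi(\zeta)$ is analytic on the closed unit disc and has modulus one on the circle. Thus $\chi=\phi(1+\rho F)$ has no zeros in the closed disc, and the process is causal and stationary. Its spectral density, normalised to equal one for white noise, is

$$\frac{\eta^2}{|\chi|^2}=\frac1{|\phi|^2}\sum_{j\in\mathbb Z}(-\rho)^{|j|}F^j.$$

For $j\ge1$, the function $F^j/|\phi|^2=\zeta^PF^{j-1}/\phi^2$ has no Fourier coefficients of index below $P$. The terms with $j\le-1$ are the complex conjugates of these. So the autocovariances at lags less than $P$ are those of the density $|\phi|^{-2}=1+O(n^{-2})$. Also $\eta^2/2\le|1+\rho F|\le2$. These two facts prove (i).

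For $0\le i<2m$, set $\Lambda_i(f)=\sum_j\phi_jf_{i+j}$. Summation by parts gives

$$\Lambda_i(f)=f_0+\sum_u\Psi_{uw-i}\Delta_u.$$

This equals $f_0+n^{-6}(G\theta)_i$ if $i<m$, and equals $f_0$ otherwise. By the definition of $\chi$,

$$\sum_j\chi_jf_{P+i-j}=\rho\Lambda_i(f)+\Lambda_{2m-1-i}(f^*),$$

and (14) follows. ∎

**Proof of Theorem 3.** Apply Lemma 6, with $\eta=n^{-C}$, to a standard Gaussian matrix whose entries have been truncated to $[-n,n]$. With high probability the truncation has no effect. By Lemma 3 and Chebyshev's inequality, this is also true of a planted matrix.

For (a), project the first $m$ values in (14) orthogonally to the constant vector. In orthonormal coordinates this gives $\rho n^{-6}G'\theta$ plus white noise of variance $\eta^2$, where $G'$ is standard Gaussian with $m-1\ge3k$ rows. Lemma 1 and the argument leading to (7) bound the minimax risk by $4\rho^{-2}n^{12+2C_1}m\eta^2$. This is at most $n^{-D}$ for large $C$.

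For (b), all but two of the $n$ Haar basis vectors are supported on at most $n/2\le P$ consecutive points. By Lemma 6(i), their coefficients have variance $1+o(1)$. Splitting the other two into halves bounds their variances by $2+o(1)$. Now use (2) with $t^2=2\log n$, noting that $k\to\infty$.

For (c), use the prior (10) with $N=\lfloor d/k\rfloor=n^{1-2\alpha+o(1)}$. The covariance of the first $P$ errors can be calculated by expanding $1/\phi$ as a geometric series, and the remaining errors follow from the recursion. So $(\Gamma,Y)$ can be generated from $G$ in polynomial time. As in Section 5.4, it is enough to bound the loss from below, with high probability, when $G$ is planted. We use the same choice of $q$.

The data are determined by the coefficients $\chi_j$, the first $P$ observations and the values (14). By causality, the first $P$ errors are independent of the innovations in (14). We make two replacements, each of which changes the joint law of the signal, the covariance and the data by $o(1)$ in total variation.

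First, by Lemma 6(i), replace the first $P$ errors by the first $P$ entries of a standard normal $n$-vector $z^0$. The vector $f+z^0$ is determined by $X^0=\theta+H^Tz^0$ and by $(I-HH^T)z^0$. The latter is independent of $(\theta,X^0)$, and we include it in $K$.

Second, by Lemma 4, replace $G$ in (14) by $\tilde G=L/r$. The right sides of (14) then depend on the signal only through

$$T=(\tilde Gs,\ \tilde Gs^*,\ f_0,\ f_{n-1}).$$

The last two components depend on at most $2\log_2n$ entries of $s$, so they take at most $n^2$ values. Apply Lemma 4 to $s$ and to $s^*$. With high probability, $T$ lies in a set whose cardinality has logarithm at most

$$2\ell\log q+4k\log(k\log^3n)+2\log n=\{4\alpha+o(1)\}k\log n.$$

Lemma 5 now applies to $\hat\theta=H^T\hat f$, with $\delta=4\alpha/(1-2\alpha)<1$. Since $\|\hat f-f\|\ge\|\hat\theta-\theta\|$ and

$$(1-\sqrt\delta)^2(1-2\alpha)=(\sqrt{1-2\alpha}-2\sqrt\alpha)^2,$$

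the proof is complete. ∎

### 6.2 Regression with independent Gaussian covariates

If $X^0$ is omitted from (5), what remains is the usual sparse regression model. Let $S$ be a uniformly chosen $k$-subset of $\{1,\dots,n\}$, with indicator vector $s$. We observe a standard Gaussian $m\times n$ matrix $G$ and the vector

$$y=Gs+\eta z'.$$

**Theorem 4** *Suppose that $k\le n^{1-c}$, $m\le n$ and $n^{-C}\le\eta\le1$, for fixed $c,C>0$. Define $\delta$ by (8).*

*(a) If $\eta\le n^{-2k/m}/\log n$, exhaustive search recovers $S$ with high probability.*

*(b) Assume L($\ell$) for some $\ell=o(k)$, and fix $\varepsilon>0$. Every $k$-set $\hat S$ computed from $(G,y)$ in polynomial time satisfies $|\hat S\cap S|\le(\delta+\varepsilon)k$ with high probability.*

**Proof.** With high probability, $\|y-Gs\|_\infty\le\eta\log n$. For the indicator $s'$ of any other $k$-set, the entries of $y-Gs'$ are independent normal variables of variance at least two. The probability that some such $s'$ satisfies the same inequality is at most $n^k(\eta\log n)^m\le n^{-k}$. This proves (a).

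For (b), we may suppose that $\delta<1$. A circuit can draw $S$ and $z'$, calculate $\hat S$ and check the overlap. By Lemma 3 we may therefore take $G$ to be planted. As in Section 5.4, we may then replace $y$ by $T+\eta z'$, where $T=r^{-1}Ls$.

By Lemma 4, $T$ lies with high probability in a set of at most $(n/k)^{\{\delta+o(1)\}k}$ points, and this set is independent of $S$. If any fixed member of it is substituted for $T$, the output $\hat S$ is independent of $S$. Its overlap with $S$ then exceeds $(\delta+\varepsilon)k$ with probability at most $2^k(k/n)^{(\delta+\varepsilon)k}$. The sum of these bounds over the set tends to zero. ∎

Let $k=\lfloor n^\alpha\rfloor$ and $m\sim\lambda k$. Under the standard assumption, polynomial-time recovery fails whenever $\lambda<2(1-\alpha)/\alpha$. Exhaustive search succeeds for every $\lambda>0$ if $\eta=n^{-3/\lambda}$.

Under the subexponential assumption, take $k$ to be a sufficiently large power of $\log n$. Then polynomial-time recovery needs at least a constant multiple of $k\log n/\log\log n$ observations.

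### 6.3 Conclusions and remarks

The question about prewhitening raised by Johnstone and Silverman has a definite answer for the noise processes constructed here. Under the stated assumptions, and in the ranges where our upper and lower constants meet, ignoring the correlations is essentially as good as any polynomial-time use of them. This covers prewhitening followed by thresholding, penalised generalised least squares and iterative methods, provided that they run in polynomial time.

The minimax risk itself is hard to calculate. For planted matrices, the argument of Section 5.4 applies to all estimators, so $R^*(k,V)\ge1$ with high probability. For Gaussian matrices, Theorem 1 makes it smaller than any prescribed power of $n^{-1}$. By Lemma 3, the standard assumption rules out any polynomial-time algorithm that approximates $R^*(k,V)$, for general $V$, within a fixed power of $n$.

Some restrictions should be noted.

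- The lower bounds are conditional, and they do not cover estimators allowed unlimited computation on $V$ before the data arrive.
- The hard covariances are nearly singular, and the autoregression of Theorem 3 changes with $n$.
- The gain in Theorem 1 is proved for exactly sparse signals. Its proof tolerates perturbations bounded by a small enough power of $n^{-1}$, but it gives no result for Besov balls.

For dense Gaussian matrices, $\ell_1$ minimisation recovers sparse vectors stably once $m$ exceeds a constant multiple of $k\log(n/k)$ (Candès, Romberg and Tao, 2006). Our lower bounds fall short of this by a factor of order $\log(k\log n)$, and we have not been able to remove that factor. Some lower limit on $\eta$ in Theorem 4 is necessary, since lattice reduction recovers integer coefficients when the noise is exponentially small (Zadik and Gamarnik, 2018).
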